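# The Price of Uniformity in Manifold Locally Optimal Projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Manifold Locally Optimal Projection (MLOP) attracts a set of points to noisy samples of a manifold and spreads them out by mutual repulsion. We ask how much accuracy is paid for the spreading, and find an exact answer. If the samples have density $f$ and the cost-optimal output has density $g$, then the mean displacement of the output from the manifold is $B$ times the curvature bias of the repulsion-free method, where
$$\nabla(Bfg)=f\nabla g-g\nabla f .$$
The kernels, the noise distribution, the dimension and the balancing parameter do not appear in this law. It yields a trade-off between bias and uniformity with a sharp exponent. For generic manifolds in high ambient dimension we prove a corresponding lower bound for every stationary configuration. Conversely, when a dense output is allowed to inherit the sampling density, the repulsion cancels the bias and the order of approximation rises from $h^2$ to $h^4$. For the MLOP repulsion this happens in intrinsic dimension $d\ge6$ and fails for $2\le d\le5$. A milder repulsion achieves it for every $d\geq2$.

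**Keywords:** Manifold reconstruction, Locally Optimal Projection, Order of approximation, Mean curvature, Minimal energy points

## 1. Introduction

A reconstruction of a manifold from scattered data should lie close to the manifold and cover it evenly. The Locally Optimal Projection (LOP) of Lipman et al. [2], and its high-dimensional extension MLOP by Faigenbaum-Golovin and Levin [1], assign these tasks to two terms of one cost function. A localized $L_1$-median pulls the output towards the data, and a repulsion pushes the output points apart. Both papers give an $O(h^2)$ error estimate for noise-free samples, where $h$ is the support size. In these estimates the repulsion is a perturbation to be kept small.

On a curved manifold the two tasks interact. Local averaging moves a point in the direction of the mean curvature vector, while the push of its neighbors moves it the opposite way. This suggests a question: *what relation holds between the uniformity that the repulsion produces and the error of the reconstruction?*

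Earlier work treats the two effects separately (Table 1). Huang et al. [3] observed experimentally that LOP follows the non-uniformity of its input, and proposed density weights and a milder repulsion. Stotko et al. [4] wrote LOP as a mean shift combined with a reversed blurring mean shift. For Gaussian noise and no repulsion, Li and Yao [5] and Qiao and Yao [6] identified the second-order bias as a multiple of the mean curvature. Higher accuracy is available from other kinds of methods, such as local polynomials [7] or estimators built for Gaussian noise [8]. In mesh smoothing, the idea of undoing shrinkage by an expanding step is due to Taubin [9]. The limiting density of repelling points confined to a *known* set was determined by Hardin, Saff and Vlasiuk [10]. We know of no earlier result linking the density of the output to its displacement.

*Table 1. Results on the density and the accuracy of the output.*

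| Work | Forces | Output density | Distance to the manifold |
|---|---|---|---|
| [1, 2] | attraction, repulsion | not determined | upper bound $O(h^2)$ |
| [5, 6] | attraction | not controlled | leading second-order term |
| [10] | repulsion, external field | determined | zero by constraint |
| This paper | attraction, repulsion | tied to the bias by an exact law | leading term, lower bound, and order $h^4$ |

We prove the balance law in Theorem 4.1 and deduce the trade-off in Corollary 4.2. The main difficulty is that the local structure of optimal configurations is an unsolved crystallization problem. We avoid it by showing that their averaged stress is isotropic, whatever that structure is. Theorem 4.3 gives a lower bound for all stationary configurations, using Nash's free immersions [13]. Theorems 4.5 and 4.6 determine when the repulsion raises the order of approximation to four.

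## 2. The Cost Function and Its Optimal Configurations

Let $\mathcal M\subset\mathbb R^n$ be a closed connected $C^\infty$ submanifold of dimension $2\le d<n$. We denote its volume measure by $dx$, its second fundamental form by $\mathrm{II}$, and put $H=\operatorname{tr}\mathrm{II}$. Let $\mu=f\,dx$ be a probability measure with $f$ smooth and positive.

The data are independent points $p_j=y_j+h\xi_j$, $1\le j\le J$, where $y_j\sim\mu$. The noise $\xi_j$ is independent of $y_j$ and has a fixed rotation-invariant law with all moments finite. This law is unknown to the method, and $\xi_j=0$ is allowed.

For a fixed $\varepsilon>0$, the attraction is described by
$$U(q)=\frac1{Jh^d}\sum_{j=1}^JK_0\Big(\frac{q-p_j}h\Big),\qquad K_0(v)=\sqrt{|v|^2+\varepsilon}\;e^{-|v|^2}.$$
We use only that $K_0$ is a positive radial Schwartz function.

**Definition 1.** A *repulsion of order* $s>-2$ is a function
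$$W(r)=\int_1^\infty e^{-tr^2}m(t)\,dt,$$
where $m\ge0$ is integrable on $[1,2]$ and $m(t)\asymp t^{s/2-1}$ for $t\ge2$.

For $s>0$, the choice $m(t)=(t-1)^{s/2-1}/\Gamma(s/2)$ gives $W(r)=r^{-s}e^{-r^2}$. MLOP uses $s=3$. The choice $m(t)=1/(\pi t\sqrt{t-1})$ gives $W=\operatorname{erfc}$, of order $-1$, whose force is the milder repulsion of [3].

Fix $L\geq1$ and put $\ell=Lh$. For $\lambda>0$ and $c\in\mathbb R$, the cost of a finite family $Q=\{q_i\}_{i=1}^I$ is
$$F(Q)=\lambda\sum_{i<i'}W\Big(\frac{|q_i-q_{i'}|}{\ell}\Big)-\sum_i\big(U(q_i)+c\big).\tag{1}$$
The reward $c$ per point serves only to select $I$.

**Remark 2.1.** In the cost $G$ of [1], take $h_1=h$, $h_2=\ell$, $\epsilon=\varepsilon h^2$ and the common balancing factor $\lambda_i=-\frac32Jh^{d+1}\ell^3\lambda$. Then $G=-Jh^{d+1}(F+cI)$. The factors prescribed in [1, (6)] are indeed negative. With this sign $G$ is unbounded below, so we minimize $-G$, which has the same stationary points. Unequal factors are treated in Section 4.2. We use exact distances, without sketching.

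To discard points far from the data, fix $0<\theta<\min f/\max f$ and put $\Omega=\{U\ge\theta\max U\}$.

**Definition 2.** $Q$ is *optimal* if it minimizes $F$ among all finite families in $\Omega$.

Optimal configurations exist, because $\Omega$ is compact and the repulsion grows quadratically with $I$. Deleting or inserting one point gives
$$\lambda\sum_{i'\ne i}W\Big(\frac{|q_i-q_{i'}|}\ell\Big)\le U(q_i)+c,\tag{2}$$
$$\lambda\sum_{i}W\Big(\frac{|q-q_{i}|}\ell\Big)\ge U(q)+c\qquad(q\in\Omega).\tag{3}$$

Throughout, $x_i$ is a point of $\mathcal M$ nearest to $q_i$, and we write $v_i=q_i-x_i$ and $r_{ii'}=q_i-q_{i'}$. If an optimal $Q$ lies in the interior of $\Omega$, it is stationary:
$$\nabla U(q_i)+\sum_{i'\ne i}\omega_{ii'}r_{ii'}=0,\qquad \omega_{ii'}=\frac{\lambda|W'(|r_{ii'}|/\ell)|}{\ell|r_{ii'}|}.\tag{4}$$
By the symmetry of $\omega$, every vector field $X$ then satisfies
$$\sum_iX(q_i)\cdot\nabla U(q_i)+\sum_{i<i'}\omega_{ii'}\big(X(q_i)-X(q_{i'})\big)\cdot r_{ii'}=0.\tag{5}$$

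Constants $C$ may depend on the fixed data above, but not on $h$, $J$ or $Q$. In Sections 4.2–4.4 they do not depend on $\lambda$. Closed balls are denoted by $\mathbb B$.

## 3. Technical Details

### 3.1 The Attraction near the Manifold

The function $K(v)=\mathbb E K_0(v-\xi)$ is again positive, radial and Schwartz, and
$$\bar U(q):=\mathbb EU(q)=h^{-d}\int_{\mathcal M}K\big((q-y)/h\big)f(y)\,dy.$$
For a normal vector $z$ at $x$, put
$$\Phi(z)=\int_{T_x\mathcal M}K(z-w)\,dw=|S^{d-1}|\int_{|z|}^\infty K(r)(r^2-|z|^2)^{\frac{d-2}2}r\,dr .$$
This is strictly decreasing in $|z|$. We write $\Phi(0)=k_0$ and $D^2\Phi(0)=-k_1\mathrm{Id}$. Integration by parts gives $k_1=2\pi K(0)$ for $d=2$ and $k_1=(d-2)\int_{\mathbb R^d}K(w)|w|^{-2}dw$ for $d\ge3$, so $k_1>0$. Set
$$\kappa=\frac{k_0}{2k_1},\qquad \mathcal F=k_0\Big(\nabla f+\frac12fH\Big),\qquad u=k_0f+c .$$
We always assume that $u>0$ on $\mathcal M$.

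**Lemma 3.1.** *Let $k$ be a Schwartz function. Let the embeddings $\iota_\tau:\mathcal M\to\mathbb R^n$ and the functions $g_\tau$ depend smoothly on a finite-dimensional parameter $\tau$. Then*
$$|a|^{-d}\int_{\mathcal M}k\Big(z+\frac{\iota_\tau(x)-\iota_\tau(y)}a\Big)g_\tau(y)\,dy$$
*extends smoothly in $(x,z,a,\tau)$ across $a=0$, where it equals $g_\tau(x)\int_{T_x\mathcal M}k(z-d\iota_\tau w)\,dw$. If $k$ is radial, then at $q=x\in\mathcal M$,*
$$\nabla_q\Big[|a|^{-d}\int_{\mathcal M}k\Big(\frac{q-y}a\Big)g(y)\,dy\Big]=\Big(\int_{\mathbb R^d}k\Big)\Big(\nabla g+\frac12gH\Big)+O(a^2).\tag{6}$$

*Proof.* Insert a smooth cutoff near $y=x$. The remaining part vanishes to infinite order at $a=0$. In the localized part substitute $y=\exp_x(aw)$. The argument of $k$ becomes $z-A(x,aw,\tau)w$, with $A$ smooth and uniformly injective. Every derivative of the integrand therefore decays rapidly in $w$, which proves the first claim.

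For the second, write $k(v)=\tilde k(|v|^2)$. We have $\exp_x(aw)=x+aw+\frac{a^2}2\mathrm{II}(w,w)+O(a^3)$, and the Jacobian of $\exp_x$ at $aw$ is $1+O(a^2)$. So $a$ times the gradient equals
$$\int-2\tilde k'(|w|^2)\Big(w+\frac a2\mathrm{II}(w,w)\Big)(g+a\nabla g\cdot w)\,dw+O(a^2).$$
Now use $\int-2\tilde k'(|w|^2)\,w\otimes w\,dw=(\int k)\,\mathrm{Id}$. Since $a$ times the gradient is odd in $a$, its expansion has no $a^2$ term. ∎

Apply the lemma to $K$ and $\nabla K$. Uniformly in $x$ and in bounded normal $z$,
$$\bar U(x+hz)\to f(x)\Phi(z)\quad\text{as }h\to0,\text{ with all $z$-derivatives},\tag{7}$$
$$\nabla\bar U(x+hz)=h^{-1}f(x)\nabla\Phi(z)+\mathcal F(x)+O(|z|+h).\tag{8}$$
To leading order, the normal part of (8) vanishes at the displacement $\kappa h^2H$. This is the *bias without repulsion*. For the Gaussian case, compare [5, Theorem 3.5].

Since $\mu(\mathbb B(q,r))\le Cr^d$, we also have $|D^2\bar U|\le Ch^{-2}$ and $\bar U(q)\le C/(1+\operatorname{dist}(q,\mathcal M)/h)$. Together with (7), the latter gives constants $A_0,A_1>0$ such that
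$$\{\operatorname{dist}(\cdot,\mathcal M)\le A_0h\}\subset\operatorname{int}\Omega,\qquad\Omega\subset\{\operatorname{dist}(\cdot,\mathcal M)\le A_1h\}\tag{9}$$
whenever $h$ and $\|U-\bar U\|_\infty$ are small.

### 3.2 The Sampling Error

Our theorems are deterministic statements in terms of
$$\delta=\|U-\bar U\|_\infty+\|\nabla U-\nabla\bar U\|_\infty,\qquad \Delta=h^{d/2}\big\|(U-\bar U)(h\,\cdot)\big\|_{H^{2n}(\mathbb R^n)} .$$

**Lemma 3.2.** *We have $\mathbb E\Delta^2\le C/(Jh^d)$. If $J\ge h^{-d-3}$, then $\mathbb E\delta\to0$ as $h\to0$.*

*Proof.* The function $Jh^d(U-\bar U)(h\,\cdot)$ is a sum of $J$ independent centered translates of $K_0$. This gives the first bound.

Let $Z_j$ be a fixed derivative, of order at most two, of the $j$th summand. Then $\mathbb EZ_j(y)^2\le Ch^d$ for all $y$, and $\int\mathbb E|Z_j|^p\le C_p$ for $p\geq2$. Rosenthal's inequality states that
$$\mathbb E\Big|\sum_jZ_j\Big|^p\le C_p\big((J\,\mathbb EZ_1^2)^{p/2}+J\,\mathbb E|Z_1|^p\big).$$
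Hence $\int\mathbb E|\sum_jZ_j|^p\le C_ph^{-d}(Jh^d)^{p/2}$. The Sobolev embedding with $p=4n$ gives $\mathbb E\delta\le Ch^{-1-d/p}(Jh^d)^{-1/2}\le Ch^{1/4}$. ∎

## 4. Main Results

We begin with the regime of [1], in which neighboring output points are a distance of order $h$ apart. We then drop the optimality assumption, and finally consider dense outputs.

### 4.1 The Balance Law

**Theorem 4.1 (Balance law).** *Fix a repulsion of order $s>0$ and the parameters $\lambda,c$. There is $L_0$ such that, for each fixed $L\ge L_0$, optimal configurations have the following properties as $h\to0$ and $\delta\to0$.*

*(a) They are stationary and quasi-uniform. Distinct points are at least $h/C$ apart, every point of $\mathcal M$ is within $Ch$ of $Q$, and $\max_i|v_i|\le Ch^2$.*

*(b) Every sequence has a subsequence along which, weakly,*
$$\ell^d\sum_i\delta_{x_i}\to g\,dx,\qquad \ell^d\sum_i\frac{v_i}{h^2}\,\delta_{x_i}\to\kappa BH\,g\,dx .$$
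*Here $g$ is bounded above and away from zero, and $B<1$ is a bounded scalar function. In the sense of distributions,*
$$\nabla(Bfg)=f\nabla g-g\nabla f.\tag{10}$$

*Proof.* There are six steps.

**1. Quasi-uniformity.** By (2) and $W(0)=\infty$, the points are $r_0\ell$-separated, with $r_0$ independent of $L$. Since $W$ and its derivatives have Gaussian tails, a packing argument gives
$$\sum_{i'\neq i}\omega_{ii'}|r_{ii'}|^j\le C\ell^{j-2},\qquad j=0,1,2,3,\tag{11}$$
with $C$ independent of $L$. If $\mathbb B(x,R\ell)$ misses $Q$ for some $x\in\mathcal M$, the left side of (3) at $x$ is bounded by a quantity that tends to zero as $R\to\infty$. The right side is at least $\frac12\min u$. So $R$ is bounded.

**2. Distance to the manifold.** Let $L\ge2A_1/r_0$. By (9), moving $q_i$ to $x_i$ displaces it by at most $A_1h\le r_0\ell/2$, and so changes the repulsion by at most $C/L$. Optimality and (7) give
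$$f(x_i)\big(\Phi(0)-\Phi(v_i/h)\big)\le C/L+o(1).$$
For large $L$, every $z=v_i/h$ is therefore so small that $|z|\le A_0$ and $z\cdot\nabla\Phi(z)\le-\frac12k_1|z|^2$. In particular (4) holds.

Choose $i$ maximizing $t=|v_i|$. Suppose $t>0$ and let $e=v_i/t$. As $e$ is normal at $x_i$, we have $e\cdot r_{ii'}\le2t+C|r_{ii'}|^2$. Take the inner product of (4) with $e$, and use (8) and (11):
$$\frac{k_1\min f}{2h^2}\,t\le C+\frac{C}{L^2h^2}\,t .$$
For large $L$ this gives $t\le Ch^2$, which completes (a).

**3. The pressure.** For a number $u$, a finite $Y\subset\mathbb R^d$ and a bounded $E\subset\mathbb R^d$, put
$$\mathcal E_u(Y)=\lambda\sum_{\{y,y'\}\subset Y}W(|y-y'|)-u\,\#Y,\qquad \Pi_u(E)=-\inf_{Y\subset E}\mathcal E_u(Y).$$
The set function $\Pi_u$ is finite, monotone and translation invariant. It is subadditive because $W\ge0$. As in the usual construction of thermodynamic limits [12], let $\Pi(u)=\inf_{a>0}a^{-d}\Pi_u([0,a]^d)$. For Jordan measurable $E$,
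$$R^{-d}\,\Pi_u(RE)\to\Pi(u)|E|\qquad(R\to\infty).\tag{12}$$
Indeed, covering $RE$ by cubes of side $a$ gives the upper bound. Applying that bound to the complement of $E$ in a cube gives the lower bound.

The function $\Pi$ is a limit of convex functions, so it is convex and locally Lipschitz. A sparse lattice shows that $\Pi(u)>0$ for $u>0$.

**4. The local stress is isotropic.** Fix $x\in\mathcal M$ and write $u=u(x)$. By (a), every sequence of the sets $(Q-x)/\ell$ has a subsequence converging locally to an $r_0$-separated set $Y\subset T_x\mathcal M$. Let $\mathbb B_R$ be the ball of radius $R$ about $0$ in $T_x\mathcal M$, and let $Y_R=Y\cap\mathbb B_R$.

Let $Y'$ minimize $\mathcal E_u$ in $\mathbb B_{R-1}$. It is $r_0$-separated, by the argument for (2). Remove from $Q$ the points converging to $Y_R$, and insert $\exp_x(\ell Y')$. At all these points $U+c\to u$. The old interaction with the rest of $Q$ is nonnegative, and the new one is at most $CR^{d-1}$ in the limit. By optimality,
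$$-\Pi_u(\mathbb B_R)\le\mathcal E_u(Y_R)\le-\Pi_u(\mathbb B_{R-1})+CR^{d-1}.$$
Thus, uniformly in $Y$,
$$\mathcal E_u(Y_R)/|\mathbb B_R|\to-\Pi(u)\qquad(R\to\infty).\tag{13}$$

Define the stress
$$S_R=\frac\lambda{|\mathbb B_R|}\sum_{\{y,y'\}\subset Y_R}|W'(|y-y'|)|\,\frac{(y-y')\otimes(y-y')}{|y-y'|}.$$
Let $A$ be a matrix of norm at most one and let $0<t<1/2$. Taylor's formula and separation give
$$\mathcal E_u\big((\mathrm{Id}+tA)Y_R\big)\le\mathcal E_u(Y_R)+\big(-tA:S_R+Ct^2\big)|\mathbb B_R| .$$
The deformed set lies in an ellipsoid. By (12), the left side is at least $-(\Pi(u)\det(\mathrm{Id}+tA)+o(1))|\mathbb B_R|$. Combining this with (13),
$$\limsup_{R\to\infty}\,\sup_Y\,A:S_R\le\Pi(u)\operatorname{tr}A+Ct .$$
Let $t\to0$, and repeat with $-A$. It follows that $S_R\to\Pi(u)\mathrm{Id}$, uniformly in $Y$.

**5. Averaging.** Let $\mathrm{Id}_x$ be the orthogonal projector onto $T_x\mathcal M$, and put
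$$\Sigma_h=\frac{\ell^d}2\sum_i\sum_{i'\ne i}\omega_{ii'}\,r_{ii'}\otimes r_{ii'}\;\delta_{x_i},\qquad \bar\Sigma_{h,R}(x)=\frac{\Sigma_h(\mathbb B(x,R\ell))}{\ell^d|\mathbb B_R|}.$$
For $R\ge1$ these averages are uniformly bounded, by (11) and separation. In the limit of Step 4, points near $\partial\mathbb B_R$ and pairs crossing it contribute $O(1/R)$. So for each $x$,
$$\lim_{R\to\infty}\limsup_{h\to0}\big|\bar\Sigma_{h,R}(x)-\Pi(u(x))\mathrm{Id}_x\big|=0 .$$
For continuous $\psi$ and fixed $R$, Fubini's theorem gives $\int\psi\,d\Sigma_h=\int\psi\,\bar\Sigma_{h,R}\,dx+o(1)$. The reverse Fatou lemma and dominated convergence now yield
$$\Sigma_h\to\Pi(u)\,\mathrm{Id}_x\,dx\quad\text{weakly}.\tag{14}$$

**6. The balance of forces.** By (a), the two measures in (b) converge along a subsequence to $g\,dx$ and $\mathbf v g\,dx$, where $g\asymp1$ and $\mathbf v$ is a bounded normal field. By (8), uniformly in $i$,
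$$\nabla U(q_i)=\mathcal F(x_i)-k_1f(x_i)v_i/h^2+o(1).$$
Multiply (5) by $\ell^d$ and pass to the limit, using (11) and (14). For every smooth $X$,
$$\int_{\mathcal M}\Big(g\,(\mathcal F-k_1f\mathbf v)\cdot X+\Pi(u)\operatorname{div}_{\mathcal M}X\Big)dx=0 .$$
We have $\operatorname{div}_{\mathcal M}X=\operatorname{div}X^\top-H\cdot X$. The tangential and normal parts of the identity are therefore
$$\nabla\big(\Pi(u)\big)=k_0\,g\nabla f,\qquad k_1fg\,\mathbf v=\Big(\frac12k_0fg-\Pi(u)\Big)H.\tag{15}$$
Put $B=1-2\Pi(u)/(k_0fg)$. The second equation says that $\mathbf v=\kappa BH$. The first gives $\nabla(Bfg)=\nabla(fg)-2g\nabla f$, which is (10). ∎

The equations (15) are analogues of the Gibbs–Duhem and Young–Laplace relations for a fluid film. The unknown microstructure enters only through $\Pi$, and eliminating $\Pi$ is what makes (10) independent of the kernels.

For a positive function $\varphi$, define its *contrast* by $\varrho(\varphi)=\operatorname{ess\,sup}\varphi/\operatorname{ess\,inf}\varphi$.

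**Corollary 4.2 (Bias versus uniformity).** *In Theorem 4.1, if $B=0$ then $g$ is proportional to $f$. If $|B|\le\beta<1$, then*
$$\varrho(g)\ge\gamma\,\varrho(f)^{\gamma},\qquad\gamma=\frac{1-\beta}{1+\beta}.$$

*Proof.* The right side of (10) is $f^2\nabla(g/f)$, which gives the first claim.

Let $\Theta(t)=\Pi(k_0t+c)$, so that $\Theta(f)=\frac12k_0fg(1-B)$. By (15),
$$\nabla\log\Theta(f)=\frac2{1-B}\nabla\log f\quad\text{a.e.}\tag{16}$$
By Sard's theorem, the coarea formula and connectedness, $t\Theta'(t)/\Theta(t)\ge2/(1+\beta)=1+\gamma$ for almost every $t\in[\min f,\max f]$. Hence $\Theta(\max f)/\Theta(\min f)\ge\varrho(f)^{1+\gamma}$. It remains to compare the values of $g=2\Theta(f)/(k_0f(1-B))$ near a maximum and near a minimum of $f$. ∎

For example, an output with at most half the repulsion-free bias has contrast at least $\frac13\varrho(f)^{1/3}$. Section 5 shows that the exponent $\gamma$ is sharp.

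If $H\ne0$ almost everywhere, an error $o(h^2)$ forces $B=0$, and so rules out any gain in uniformity. This covers every real-analytic $\mathcal M$, since a closed submanifold of $\mathbb R^n$ cannot be minimal.

### 4.2 Arbitrary Stationary Configurations

An iteration may stop at a configuration that is not optimal, and whose stress is not isotropic. High ambient dimension can replace isotropy.

**Definition 3** (Nash [13]). $\mathcal M$ is *free* if $\mathrm{II}:\operatorname{Sym}^2T_x\mathcal M\to(T_x\mathcal M)^\perp$ is injective for every $x$.

Generic embeddings are free when $n\ge d(d+5)/2$ [14]. In $\mathbb R^{60}$, the ambient space of most examples in [1], this covers $d\le8$.

**Theorem 4.3 (Lower bound).** *Let $\mathcal M$ be free. Suppose that $Q$ satisfies*
$$b_i\nabla U(q_i)+\sum_{i'\ne i}\omega_{ii'}r_{ii'}=0\qquad(1\le i\le I)\tag{17}$$
*for some masses $b_i>0$ with sum one and arbitrary symmetric weights $\omega_{ii'}\ge0$. With the convention $0/0=0$, put*
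$$\rho=\max_i|v_i|+\frac{\sum\omega_{ii'}|r_{ii'}|^3}{\sum\omega_{ii'}|r_{ii'}|^2}.$$
*If $h,\rho\le1$, then the $1$-Wasserstein distance $d_W$ satisfies*
$$d_W\Big(\sum_ib_i\delta_{x_i},\,\mu\Big)\le C\Big(\frac1{h^2}\sum_ib_i\operatorname{dist}(q_i,\mathcal M)+h^2+\delta+\rho^{1/4}\Big),$$
*where $C$ depends only on $\mathcal M$, $f$ and $K$.*

*Proof.* We test (17) against a deformation that preserves lengths on $\mathcal M$ to first order. Short-range forces do almost no work along such a deformation.

**1. The total stress is bounded.** Let $\mathcal D=h^{-2}\sum b_i|v_i|+h^2+\delta$. We may assume $\mathcal D\le1$, since $d_W$ is bounded. By (6) and $|D^2\bar U|\le Ch^{-2}$,
$$\sum_ib_i|\nabla U(q_i)-\mathcal F(x_i)|\le C\mathcal D.\tag{18}$$
In particular $\sum b_i|\nabla U(q_i)|\le C$. Identity (5) holds with the factors $b_i$ in its first sum. Taking $X(q)=q$ gives $\sum\omega_{ii'}|r_{ii'}|^2\le C$.

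**2. An infinitesimal isometry.** Let $\psi$ be smooth with $\int\psi\,d\mu=0$. Solve $\operatorname{div}\nabla\varphi=2f\psi/k_0$ on $\mathcal M$, and put $Y=f^{-2}\nabla\varphi$.

By freeness, the bundle map $Z\mapsto Z\cdot\mathrm{II}$ from normal vectors to symmetric forms has a smooth right inverse. Use it to choose a normal field $Z$ with $Z\cdot\mathrm{II}=\operatorname{sym}\nabla Y$. Then $X=Y+Z$ satisfies $w\cdot dX(w)=0$ for all tangent $w$. Taking traces gives $Z\cdot H=\operatorname{div}Y$, and hence
$$X\cdot\mathcal F=\frac{k_0}{2f}\operatorname{div}(f^2Y)=\psi .$$
Schauder estimates give $\|X\|_{C^j(\mathcal M)}\le C_j\|\psi\|_{C^{j+1}}$.

**3. Testing.** Extend $dX_x$ to the skew-symmetric $n\times n$ matrix $\Lambda(x)$ whose normal–normal block is zero. For normal $v$, set $X(x+v)=X(x)+\Lambda(x)v$, and cut off outside a fixed tubular neighborhood. Then $DX$ is skew-symmetric on $\mathcal M$, and $\|X\|_{C^2(\mathbb R^n)}\le C\|\psi\|_{C^4}$. Therefore
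$$\big|(X(q_i)-X(q_{i'}))\cdot r_{ii'}\big|\le C\|\psi\|_{C^4}|r_{ii'}|^2\big(|r_{ii'}|+|v_i|\big).$$
By (5), (18) and Step 1,
$$\Big|\sum_ib_i\psi(x_i)\Big|\le C\|\psi\|_{C^1}\mathcal D+C\|\psi\|_{C^4}\,\rho .$$

**4. Smoothing.** For $0<t\le1$, a $1$-Lipschitz function of $\mu$-mean zero is uniformly within $Ct$ of a smooth $\psi$ of mean zero with $\|\psi\|_{C^1}\le C$ and $\|\psi\|_{C^4}\le Ct^{-3}$. Take $t=\rho^{1/4}$, or let $t\to0$ if $\rho=0$, and apply Kantorovich duality. ∎

**Remark 4.4.** Fixed points of the iteration [1, (2)–(3)] satisfy (17) with $b_i\propto1/|\lambda_i|$ and with $\omega$ proportional to the weights in (4). For them $\rho=O(\sqrt h)$, provided $Q\subset\Omega$, (9) holds, and $h^{-d}\lesssim I\le h^{-N}$ for some fixed $N$. Indeed, some pair of points is within $Ch$, and relative to it the pairs farther apart than $\sqrt h$ have exponentially small total weight. So if the $b$-weighted distribution of such an output stays away from $\mu$ as $h,\delta\to0$, its weighted mean error is at least $h^2/C$.

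### 4.3 Fourth Order of Approximation

The preceding results leave one way to improve on $h^2$: the output should keep the sampling density. We show that this succeeds for small $\lambda$, when many output points share each support. Put
$$\mathcal M_c=\Big\{x-\frac{c\,h^2}{2k_1f(x)}H(x):x\in\mathcal M\Big\},\qquad\eta=\Delta+\lambda^{1/(d+2)} .$$

**Theorem 4.5 (Order of approximation).** *Let $W$ have order $s<d-2$. There is $L_0$, independent of $\lambda$, such that for fixed $L\ge L_0$ and sufficiently small $h,\delta,\eta$, every optimal configuration satisfies the following.*

*(a) We have*
$$\Big(\frac1I\sum_i\operatorname{dist}(q_i,\mathcal M_c)^2\Big)^{1/2}\le C(h^4+h\eta).$$
*As $h,\eta\to0$, the measure $\frac1I\sum\delta_{q_i}$ tends to the probability measure proportional to $(k_0f+c)\,dx$.*

*(b) If $\eta\le h^{10d}$, the Hausdorff distance between $Q$ and $\mathcal M_c$ is at most $Ch^4$.*

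Note that $\mathcal M_0=\mathcal M$. So minimizing the cost over the number of points as well as their positions, with no reward, removes the curvature bias. No tangent space, curvature or noise distribution is estimated.

By Lemma 3.2, for small enough $\lambda$ the bound in (a) is $O(h^4)$ in probability when $J\ge h^{-d-6}$. Part (b) applies with probability tending to one when $J\ge h^{-22d}$.

*Proof.* We construct an almost exact continuous equilibrium and expand the cost around it, as is customary for Coulomb gases [15]. The hypothesis on $s$ enters through
$$\int_1^\infty m(t)\,t^{1-d/2}dt<\infty.\tag{19}$$

**1. An approximate equilibrium.** Given a function $g$ and a normal field $z$ on $\mathcal M$, let $\iota(x)=x+hz(x)$. Let $\nu^*$ be the image of $|\ell|^{-d}g\,dx$ under $\iota$, and put
$$V(q)=\int W(|q-y|/|\ell|)\,d\nu^*(y),\qquad\phi=V-\bar U-c .$$
Define the residuals $\mathcal R_1(x)=\phi(\iota(x))$ and $\mathcal R_2(x)=h\nabla\phi(\iota(x))^\perp$, where $\perp$ is the projection onto $(T_x\mathcal M)^\perp$. In this step we allow negative $h$, with $|h|^{-d}$ in the definition of $\bar U$. We have
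$$V=\int_1^\infty m(t)t^{-d/2}\,\mathcal G_{\ell/\sqrt t}\,dt,\qquad \mathcal G_a(q)=|a|^{-d}\int_{\mathcal M}e^{-|q-\iota(y)|^2/a^2}g(y)\,dy.\tag{20}$$
Suppose $g$ and $z$ depend smoothly on $x$, $h$ and a parameter $\tau$. By Lemma 3.1 and (19), so do the residuals, including at $h=0$. There
$$\mathcal R_1=w_0g-f\Phi(z)-c,\qquad\mathcal R_2=-f\nabla\Phi(z),\qquad w_0=\int_{\mathbb R^d}W(|w|)\,dw .$$
These expressions vanish at $(g,z)=(u/w_0,0)$. Their linearization at that point is the invertible map $(\dot g,\dot z)\mapsto(w_0\dot g,k_1f\dot z)$.

Start from this pair and correct it order by order. If the residuals are $h^j(\mathbf r_1,\mathbf r_2)+O(h^{j+1})$ with $j\ge1$, subtract $h^j(\mathbf r_1/w_0,\mathbf r_2/(k_1f))$ from $(g,z)$. Smoothness in $(h,\tau)$, with $\tau=h^j$, shows that the new residuals are $O(h^{j+1})$.

If $g$ is even in $h$ and $z$ is odd, then $\mathcal R_1$ is even and $\mathcal R_2$ is odd. So the corrections preserve these parities. By (6), the initial pair has
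$$\mathcal R_2=\tfrac h2(u-k_0f)H+O(h^3)=\tfrac{hc}2H+O(h^3).$$
After finitely many corrections we obtain
$$g=\frac u{w_0}+O(h^2),\qquad hz=-\frac{c\,h^2}{2k_1f}H+O(h^4),\qquad|\mathcal R_1|+|\mathcal R_2|\le Ch^{20d}.$$
Thus $S=\iota(\mathcal M)$ lies in $\Omega$ and is within Hausdorff distance $Ch^4$ of $\mathcal M_c$.

**2. Quadratic growth of $\phi$.** By (9), a point of $\Omega$ has the form $x+hz'$ with $z'$ normal and $|z'|\le A_1$. Expand $\phi(x+hz')$ to first order in $z'$ around $z(x)$.

There is $a_0>0$, independent of $L$, with $f(\Phi(0)-\Phi(\zeta))\ge3a_0|\zeta|^2$ for $|\zeta|\le A_1+1$. By the $C^2$ convergence in (7) and $z=O(h)$, the integral remainder of $-\bar U$ is at least $2a_0|z'-z|^2$ for small $h$.

By (19) and (20), $|D^2V|\le C_1\ell^{-2}$, with $C_1$ independent of $L$ once $h$ is small. Choosing $L_0^2\ge C_1/a_0$, we get
$$\phi\ge a_0h^{-2}\operatorname{dist}(\cdot,S)^2-Ch^{20d}\ \text{ on }\Omega,\qquad|\phi|\le Ch^{20d}\ \text{ on }S.\tag{21}$$

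**3. Comparison of costs.** Let $\nu=\lambda\sum\delta_{q_i}$. By (2), every set of diameter $\ell$ has $\nu$-measure at most $C$. Hence $\nu$ and $\nu^*$ have total mass at most $Ch^{-d}$.

For $T\ge1$, define $W_T$ and $V_T$ by replacing $m(t)$ with $m(t)\min(1,(T/t)^d)$. The kernel $W_T$ is positive definite, and the norms
$$\|\alpha\|_T^2=\iint W_T(|q-q'|/\ell)\,d\alpha(q)\,d\alpha(q')$$
increase with $T$. By Definition 1 and (19),
$$W_T\le W,\qquad W_T(0)\le CT^{d/2},\qquad0\le V-V_T\le C/T .$$
Integrating over $t\asymp1+|y|^2$ shows that the Fourier transform of $W_1$ on $\mathbb R^n$ is at least $C^{-1}(1+|y|)^{s-2d-n}\ge C^{-1}(1+|y|)^{-4n}$. Consequently
$$\Big|\int\psi\,d\alpha\Big|\le C\|\psi(h\,\cdot)\|_{H^{2n}}\|\alpha\|_1.\tag{22}$$

A Poisson process of intensity $\nu^*/\lambda$ is a competitor for $Q$. Taking its expected cost,
$$\lambda F(Q)\le\frac12\int V\,d\nu^*-\int(U+c)\,d\nu^*.$$
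On the other hand,
$$\lambda F(Q)\ge\frac12\|\nu\|_T^2-C\lambda T^{d/2}h^{-d}-\int(U+c)\,d\nu .$$
Choose $T=\lambda^{-2/(d+2)}$, so that $\lambda T^{d/2}=1/T\le\eta^2$. With $\alpha=\nu-\nu^*$, we have $\|\nu\|_T^2=\|\nu^*\|_T^2+2\int V_T\,d\alpha+\|\alpha\|_T^2$. The two bounds give
$$\frac12\|\alpha\|_T^2+\int\phi\,d\alpha\le Ch^{-d}\eta^2+\int(U-\bar U)\,d\alpha .$$
By (22), the last integral is at most $\frac14\|\alpha\|_T^2+Ch^{-d}\Delta^2$. Using (21), we conclude that
$$\|\alpha\|_T^2+h^{-2}\int\operatorname{dist}(q,S)^2\,d\nu(q)\le Ch^{-d}\big(\eta^2+h^{20d}\big).\tag{23}$$

**4. Proof of (a).** Let $\psi$ be smooth on $\mathbb R^n$, and let $\chi$ be a smooth compactly supported function equal to one on $[0,A_1^2]$. After rescaling by $h$, the function $\psi(q)\chi(\operatorname{dist}(q,\mathcal M)^2/h^2)$ has bounded derivatives and support of volume $O(h^{-d})$. So (22) and (23) give
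$$h^d\Big|\int\psi\,d\alpha\Big|\le C_\psi(\eta+h^{10d}).$$
This identifies the limiting density. Taking $\psi=1$ shows that $\lambda I\asymp h^{-d}$, and then (23) gives the mean-square bound.

**5. Proof of (b).** Now $\|\alpha\|_T^2\le Ch^{19d}$. Put $T'=h^{-6}\le T$. By (2),
$$\int W_{T'}(|q_i-q|/\ell)\,d\nu(q)\le\lambda W_{T'}(0)+U(q_i)+c .$$
By the Cauchy–Schwarz inequality for $W_{T'}$, the left side differs from $V_{T'}(q_i)$ by at most $W_{T'}(0)^{1/2}\|\alpha\|_T\le Ch^{8d}$. Moreover $\lambda W_{T'}(0)\le C/T$, $V-V_{T'}\le Ch^6$ and $\|U-\bar U\|_\infty\le Ch^{-d/2}\Delta$. Hence $\phi(q_i)\le Ch^6$, and (21) gives $\operatorname{dist}(q_i,S)\le Ch^4$.

Conversely, suppose that $\mathbb B(y,h^4)$ misses $Q$ for some $y\in S$. The Cauchy–Schwarz inequality for each Gaussian kernel gives
$$\|\alpha\|_1^2\ge\int_{h^{-7}}^{2h^{-7}}m(t)\,t^{-d}\Big(\int e^{-t|q-y|^2/\ell^2}d\alpha(q)\Big)^2dt .$$
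In the inner integral, $\nu^*$ contributes at least $t^{-d/2}/C$, while $\nu$ contributes at most $Ch^{-d}e^{-1/(L^2h)}$. Since $s>-2$, it follows that $\|\alpha\|_1^2\ge h^{14d+7}/C$. As $d\geq2$, this contradicts $\|\alpha\|_T^2\le Ch^{19d}$ for small $h$. ∎

### 4.4 The Dimension Threshold

The condition $s<d-2$ is necessary. The mechanism was found by Balagué, Carrillo, Laurent and Raoul [11]: a strongly singular repulsion prevents minimizers from concentrating on sets of low dimension. We adapt it to (1), including the endpoint $s=d-2$.

**Theorem 4.6 (Threshold).** *Let $W$ have order $s\ge d-2$, and fix any $L$. If $h,\delta,\lambda\to0$, optimal configurations satisfy*
$$\liminf\,h^{-1}\max_i\operatorname{dist}(q_i,\mathcal M)>0 .$$

*Proof.* Suppose that $\max|v_i|=o(h)$ along a sequence, and fix $x\in\mathcal M$. By (2), the measures $\lambda\sum\delta_{(q_i-x)/\ell}$ have uniformly bounded mass on unit balls. A subsequence converges vaguely to a measure $\nu$ on $T_x\mathcal M$.

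Let $e$ be a unit normal at $x$, let $y\in T_x\mathcal M$, and let $0<a<A_0/L$. Apply (3) at $x+\ell(y+ae)$ and pass to the limit. With $r=|y-y'|$,
$$\int W\big(\sqrt{r^2+a^2}\big)\,d\nu(y')\ge f(x)\Phi(Lae)+c .$$
The right side is positive for small $a$, so $\nu\ne0$.

Now let $y\in\operatorname{supp}\nu$. Apply (2) at points whose rescalings converge to $y$, with $W$ replaced by $\min(W,N)$. The self-interaction $\lambda N$ tends to zero. Letting $N\to\infty$ afterwards gives $\int W(r)\,d\nu(y')\le f(x)\Phi(0)+c$.

Subtract the two inequalities, divide by $a^2$, and let $a\to0$. By monotone convergence,
$$\int\!\!\int_1^\infty t\,m(t)e^{-tr^2}\,dt\,d\nu(y')<\infty .$$
For $r\le1/2$, the inner integral is at least $r^{-s-2}/C\ge r^{-d}/C$. But the Lebesgue–Besicovitch theorem gives $\liminf_{r\to0}r^{-d}\nu(\mathbb B(y,r))>0$ for $\nu$-almost every $y$. At such a point the double integral diverges, a contradiction. ∎

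## 5. Examples

**The MLOP repulsion in different dimensions.** Take $s=3$ and $c=0$, with $L$ large and fixed. With enough data, sufficiently dense optimal configurations have error $O(h^4)$ when $d\ge6$. When $2\le d\le5$, Theorem 4.6 and (9) show that their largest distance to $\mathcal M$ is of exact order $h$. The repulsion $\operatorname{erfc}$ gives $O(h^4)$ for every $d\ge2$.

**Interpolating towards uniformity.** In Theorem 4.5 we have $g\propto k_0f+c$ and $B=-c/(k_0f)$, so (10) holds in the dense regime too. For $c\ge0$, the normalized output density is $(1-t)f+t/|\mathcal M|$, where $t=c|\mathcal M|/(k_0+c|\mathcal M|)$. Then
$$B=-\frac{t}{1-t}\cdot\frac1{|\mathcal M|f}.$$
The reconstruction is inflated, and the coefficient of its $h^2$ error diverges as $t\to1$.

**Sharpness of Corollary 4.2.** Let $W(r)=r^{-s}e^{-r^2}$ with $s>d$, and let $c=0$. For each $\lambda$ take any limit $(g,B)$ from Theorem 4.1. We claim that, uniformly as $\lambda\to0$,
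$$B\to\frac{d-s}{d+s},\qquad g=C_\lambda f^{d/s}(1+o(1)).\tag{24}$$

Let $E_i=\frac\lambda2\sum_{i'\ne i}W(|r_{ii'}|/\ell)$. Averaging (13) as in Step 5 of that proof gives $\ell^d\sum E_i\delta_{x_i}\to(ug-\Pi(u))\,dx$.

Next, $r|W'(r)|=sW(r)+2r^2W(r)$. By (2) we may take the separation constant $r_0\asymp\lambda^{1/s}$. For small $h$, a dyadic count bounds the contribution of $2r^2W(r)$ to the stress per point by
$$C\sum_{j\ge0}2^{j(d-s)}\min(4^jr_0^2,1),$$
with $C$ independent of $\lambda$. This tends to zero with $\lambda$. Taking the trace of (14) therefore gives
$$d\cdot\Pi(u)=s\big(ug-\Pi(u)\big)+o(1)\,g.$$
As $u=k_0f$, this is the first part of (24). The second follows by integrating (16).

In the limit, $\beta=(s-d)/(s+d)$, $\gamma=d/s$ and $\varrho(g)=\varrho(f)^\gamma$. As $s$ ranges over $(d,\infty)$, every $\beta\in(0,1)$ occurs. For the MLOP repulsion on a surface, the output density is proportional to $f^{2/3}$, and the bias is one fifth of the repulsion-free bias, with the opposite sign.

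## 6. Discussion and Future Directions

The pressure that evens out the output also lifts it off a curved manifold, and (10) is the exact relation between the two effects. This suggests a different use of the repulsion: let it remove the bias of a dense output, and obtain uniformity afterwards by deleting points. Under Theorem 4.5(b) with $c=0$, any maximal $h$-separated subset of $Q$ is quasi-uniform, and its points lie within $O(h^4)$ of $\mathcal M$.

The results have limits. They are asymptotic, and they assume a smooth closed manifold and isotropic noise. Theorems 4.1 and 4.5 concern optimal configurations with a large ratio $h_2/h_1$, and we do not prove that gradient descent finds them. Only Theorem 4.3 applies to arbitrary fixed points. The sample size in Theorem 4.5(b) is crude, and we make no claim of statistical optimality.

It remains open whether Theorem 4.3 holds for hypersurfaces. They are never free, so an anisotropic stress might redistribute the points without displacing them.

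## References

[1] S. Faigenbaum-Golovin, D. Levin. Manifold reconstruction and denoising from scattered data in high dimension via a generalization of $L_1$-median. arXiv:2012.12546.

[2] Y. Lipman, D. Cohen-Or, D. Levin, H. Tal-Ezer. Parameterization-free projection for geometry reconstruction. ACM Trans. Graph. 26 (2007).

[3] H. Huang, D. Li, H. Zhang, U. Ascher, D. Cohen-Or. Consolidation of unorganized point clouds for surface reconstruction. ACM Trans. Graph. 28 (2009).

[4] P. Stotko, M. Weinmann, R. Klein. Incomplete gamma kernels: generalizing locally optimal projection operators. arXiv:2205.01087.

[5] R. Li, Z. Yao. Curvature-driven manifold fitting under unbounded isotropic noise. arXiv:2601.10133.

[6] W. Qiao, Z. Yao. Manifold fitting by log-density ridges under Gaussian noise. arXiv:2612.35270.

[7] B. Sober, D. Levin. Manifold approximation by moving least-squares projection (MMLS). arXiv:1606.07104.

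[8] C. Fefferman, S. Ivanov, M. Lassas, H. Narayanan. Fitting a manifold to data in the presence of large noise. Preprint (2023).

[9] G. Taubin. A signal processing approach to fair surface design. Proc. SIGGRAPH (1995).

[10] D. Hardin, E. B. Saff, O. Vlasiuk. Asymptotic properties of short-range interaction functionals. arXiv:2010.11937.

[11] D. Balagué, J. A. Carrillo, T. Laurent, G. Raoul. Dimensionality of local minimizers of the interaction energy. arXiv:1210.6795.

[12] D. Ruelle. *Statistical Mechanics: Rigorous Results.* Benjamin (1969).

[13] J. Nash. The imbedding problem for Riemannian manifolds. Ann. of Math. 63 (1956).

[14] M. Gromov. *Partial Differential Relations.* Springer (1986).

[15] S. Serfaty. *Coulomb Gases and Ginzburg–Landau Vortices.* European Mathematical Society (2015).
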